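# A Short Proof of the Loss Bound for On-Line Learning on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krakowski, Mahony, Williamson and Warmuth bounded the cumulative loss of geodesic gradient descent on the unit sphere in terms of the distance to the true parameter. This paper gives a short, self-contained proof of their bound, including its dependence on the number of trials. Each step of the algorithm changes a single latitude. We compare the decrease in squared distance with the decrease in squared latitude, which factors as a difference of two squares. The argument gives a stronger inequality than the original, valid from any starting point in the open hemisphere around the true parameter.

## 1 Introduction

Worst-case loss bounds for the Widrow-Hoff algorithm follow a well-known pattern, found in Cesa-Bianchi, Long and Warmuth [1] and in Kivinen and Warmuth [2]. The loss in each trial is charged to the decrease in squared distance to a target, and these decreases telescope.

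Krakowski *et al.* [3] carried this pattern over to an algorithm that moves along great circles of the unit sphere. Their main result [3, Lemma 9] bounds the cumulative loss on noise-free data, for every learning rate in $(0,1)$ and every starting point within $\pi/3$ of the target. Their proof starts from the spherical law of cosines and has three further ingredients. A case analysis and a continuity argument show that the distance to the target never increases. A second inequality converts the relative gain in the cosine of that distance into a decrease of its square. Finally, a trigonometric estimate in two variables bounds the relative gain in terms of the loss. The last two ingredients are stated without proof.

We know of no other proof of this bound. The closest related calculation is that of Zhang and Balzano [4, (7a)], who use the corresponding ratio of cosines for subspace estimation with an adaptive step size. The standard tool for gradient descent on manifolds is the distance comparison of Zhang and Sra [5], recently applied on the sphere by Graldi, Orvieto and Koloskova [6]. It is too weak for the present problem at the larger learning rates (see Section 4.4).

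Here we replace all three ingredients by a comparison with the flat case, proved by taking one derivative. The resulting expression factors, and the first two terms of the series for $\arcsin s$ and $\sqrt{1-s^2}$ suffice to bound it. That the distance never increases is then a consequence of the estimate and needs no separate proof. The spherical Pythagorean relation in Lemma 1 is classical and appears as a ratio in [3]. The final summation is also that of [3]. We prove both, so the argument relies on no cited result.

## 2 Preliminaries and Notation

Let $\mathbf S^{n-1}$ be the unit sphere in $\mathbb R^n$, with $\operatorname{dist}(p,q)=\arccos\langle p,q\rangle$. Fix $k\ge1$. The true parameter $p_\star$, the initial parameter $p_0$ and the instances $x_0,\dots,x_{k-1}$ all lie on $\mathbf S^{n-1}$. As in [3], the instances are arbitrary subject to
$$\langle p_\star,x_t\rangle=0 .$$

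The loss in trial $t$ is $\mathcal L_t(p)=\langle p,x_t\rangle^2$. Its gradient on the sphere at $p_t$ is
$$V_t=2\langle p_t,x_t\rangle\bigl(x_t-\langle p_t,x_t\rangle p_t\bigr).$$
The algorithm $\mathfrak A$ with learning rate $\eta>0$ sets
$$p_{t+1}=p_t\cos(\eta\|V_t\|)-\frac{V_t}{\|V_t\|}\sin(\eta\|V_t\|),\tag{1}$$
with $p_{t+1}=p_t$ when $V_t=0$. We write
$$c_t=\operatorname{dist}(p_t,p_\star),\qquad D=c_0^2-c_k^2,\qquad \mathbf{loss}_k(\mathfrak A)=\sum_{t=0}^{k-1}\mathcal L_t(p_t).$$

## 3 A Simple Example

The model for our proof is the Widrow-Hoff algorithm in $\mathbb R^n$, with unit instances and labels $y_t=\langle p_\star,x_t\rangle$. Let $h=\langle p_t,x_t\rangle-y_t$ be the signed height of $p_t$ above the hyperplane of zero loss, which contains $p_\star$. The update $p_{t+1}=p_t-2\eta h x_t$ changes the height to $h'=(1-2\eta)h$ and does not move the foot of the perpendicular. By Pythagoras' theorem,
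$$\|p_t-p_\star\|^2-\|p_{t+1}-p_\star\|^2=h^2-h'^2=4\eta(1-\eta)h^2 .\tag{2}$$
Since $h^2$ is the loss, summing (2) bounds the cumulative loss.

On the sphere the hyperplane becomes the equator orthogonal to $x_t$, and the height becomes a latitude. The first equality in (2) survives as an inequality, at the price of one cosine factor.

## 4 Analysis

We first express the update in terms of latitude. We then prove the spherical form of (2) and sum it over the trials.

### 4.1 Description of a Step by Its Latitude

**Lemma 1.** *Suppose $p_t\neq\pm x_t$. Define $\theta\in[0,\pi/2)$ by $\sin^2\theta=\mathcal L_t(p_t)$, and let $\theta'=\theta-\eta\sin2\theta$. Then there is $\rho\in[-1,1]$ such that*
$$\cos c_t=\rho\cos\theta\qquad\text{and}\qquad\cos c_{t+1}=\rho\cos\theta' .$$

*Proof.* Changing the sign of $x_t$ affects neither the loss nor the update, so assume $\langle p_t,x_t\rangle=\sin\theta$. Then $p_t=\gamma(\theta)$, where
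$$\gamma(\tau)=q\cos\tau+x_t\sin\tau$$
for a unit vector $q$ orthogonal to $x_t$. Since $x_t-p_t\sin\theta=\dot\gamma(\theta)\cos\theta$, we have $V_t=\dot\gamma(\theta)\sin2\theta$. Hence (1) reads
$$p_{t+1}=\gamma(\theta)\cos(\eta\sin2\theta)-\dot\gamma(\theta)\sin(\eta\sin2\theta)=\gamma(\theta').$$
Take inner products with $p_\star$, which is orthogonal to $x_t$, and put $\rho=\langle q,p_\star\rangle$. $\square$

### 4.2 Progress in One Step

The next proposition plays the part of Pythagoras' theorem in (2).

**Proposition 2.** *Let $0\le\rho\le1$ and $r(\tau)=\arccos(\rho\cos\tau)$. If $|\theta'|\le\theta<\pi/2$, then*
$$r(\theta)^2-r(\theta')^2\ge\rho\,(\theta^2-\theta'^2).$$

*Proof.* For $0<\tau<\pi/2$ we have $\tau\le r(\tau)\le\pi/2$. The function $u/\sin u$ increases on $(0,\pi/2]$, because the sine is concave there. Thus
$$\frac{d}{d\tau}\,r(\tau)^2=2\rho\sin\tau\,\frac{r(\tau)}{\sin r(\tau)}\ge2\rho\tau .$$
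Integrate from $|\theta'|$ to $\theta$, and use that $r$ is even. $\square$

**Lemma 3.** *Let $0<\eta\le1$ and $c_t<\pi/2$, and write $\ell=\mathcal L_t(p_t)$. Then*
$$c_t^2-c_{t+1}^2\ \ge\ 2\cos c_t\,\Bigl(2\eta(1-\eta)\,\ell+\bigl(\eta^2+\tfrac{\eta}{3}\bigr)\ell^2\Bigr).\tag{3}$$

*Proof.* Since $c_t<\pi/2$, we have $p_t\ne\pm x_t$, and Lemma 1 applies with $\rho>0$. Also $|\theta'|\le\theta$, because $0\le\eta\sin2\theta\le2\theta$. Put $s=\sin\theta$, so that $\theta'=\theta-2\eta s\cos\theta$. Proposition 2 and the identity $\rho\cos\theta=\cos c_t$ give
$$c_t^2-c_{t+1}^2\ \ge\ \rho\,(\theta-\theta')(\theta+\theta')\ =\ 4\eta\,(\cos c_t)\,s\,(\theta-\eta s\cos\theta).$$
Now insert the standard inequalities
$$\theta=\arcsin s\ge s+\frac{s^3}{6},\qquad \cos\theta=\sqrt{1-s^2}\le1-\frac{s^2}{2}.$$
They yield $s(\theta-\eta s\cos\theta)\ge(1-\eta)s^2+\bigl(\frac16+\frac\eta2\bigr)s^4$. As $s^2=\ell$, this proves (3). $\square$

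### 4.3 Bound for the Cumulative Loss

Inequality (5) below is the main result of [3], and (4) is the strengthening that our proof provides.

**Theorem 4.** *Let $L=\mathbf{loss}_k(\mathfrak A)$ and $D=\operatorname{dist}(p_0,p_\star)^2-\operatorname{dist}(p_k,p_\star)^2$. If $c_0<\pi/2$ and $0<\eta\le1$, then*
$$2\eta(1-\eta)\,L+\Bigl(\eta^2+\frac\eta3\Bigr)\frac{L^2}{k}\ \le\ \frac{D}{2\cos c_0}.\tag{4}$$
*In particular, if $c_0\le\pi/3$ and $0<\eta<1$, then*
$$L\ \le\ \frac{D}{\eta\Bigl(1-\eta+\sqrt{(1-\eta)^2+\frac{2}{3k}\bigl(3-(2-\eta)\eta\bigr)D}\,\Bigr)}\ \le\ \frac{D}{2\eta(1-\eta)},\tag{5}$$
*and the last inequality is strict whenever $D>0$.*

*Proof.* The right side of (3) is non-negative, so by induction $c_t\le c_0<\pi/2$ for all $t$. We may therefore replace $\cos c_t$ by $\cos c_0$ in (3). Summing over $t$, and using the Cauchy-Schwarz inequality $\sum_t\mathcal L_t(p_t)^2\ge L^2/k$, gives (4).

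For (5), put $A=\eta(1-\eta)$ and $B=\frac23\eta^2\bigl(3-(2-\eta)\eta\bigr)$, both positive. We have $2\cos c_0\ge1$ and
$$\eta^2+\frac\eta3-B=\frac{\eta(1-\eta)}{3}\bigl(\eta^2+(1-\eta)^2\bigr)>0 .$$
Thus (4) implies $2AL+BL^2/k\le D$. So $L$ is at most the non-negative root of the corresponding quadratic equation, namely
$$\frac{D}{A+\sqrt{A^2+BD/k}} .$$
This is the middle term of (5). Its denominator is at least $2A$, and exceeds $2A$ when $D>0$. $\square$

In [3] the last inequality of (5) is printed as strict without qualification. The proviso $D>0$ is necessary, since all three terms vanish when $D=0$, for instance when $p_0=p_\star$.

With $\eta=1/2$ and $c_0\le\pi/3$, inequality (5) gives the constant bound $L\le2\pi^2/9$ of [3]. At the same learning rate, (4) gives $L\le c_0^2/\cos c_0$ on the whole open hemisphere. No bound independent of $k$ holds on its boundary: if every $x_t$ equals $p_0$, the algorithm never moves and $L=k$.

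### 4.4 Comparison with Other Estimates

The following two remarks explain what Proposition 2 saves. They are not used in the proof.

The unproved trigonometric estimate on which [3] relies is, in our notation, a lower bound of $2A\ell+B\ell^2$ for
$$\frac{\cos\theta'}{\cos\theta}-1=\cos b-1+2\eta\ell\,\frac{\sin b}{b},\qquad b=2\eta\sqrt{\ell(1-\ell)} .$$
The polynomial $2A\ell+B\ell^2$ is exactly the second-order Taylor polynomial of this function of $\ell$. A direct check must therefore keep the terms through $b^4$ and determine the sign of the remainder for all admissible $\eta$ and $\ell$. Lemma 3 avoids this because it never takes a sine or cosine of the step length $b$. The learning rate enters only through the quadratic $\theta^2-\theta'^2$.

The general comparison of [5, Corollary 8], in non-negative curvature, gives for $0<c_t<\pi/2$
$$c_t^2-c_{t+1}^2\ \ge\ -2\eta\,\frac{c_t}{\sin c_t}\langle V_t,p_\star\rangle-\eta^2\|V_t\|^2\ =\ 4\eta\ell\,\bigl(c_t\cot c_t-\eta(1-\ell)\bigr).$$
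At $c_t=\pi/3$, the right side is negative for small $\ell>0$ once $\eta>\pi/(3\sqrt3)\approx0.605$. The reason is that curvature shrinks the term linear in $\eta$ and leaves the quadratic term unchanged. In Proposition 2 the factor $\rho$ multiplies both terms, so the Euclidean range of learning rates is preserved.

## 5 Conclusion

We proved the loss bound of Krakowski, Mahony, Williamson and Warmuth by following the Euclidean calculation with latitude in place of height. The passage from latitude to distance costs a single factor, which combines with the step length to give $\cos c_t$. The radius $\pi/3$ in the original theorem is the distance at which this factor equals $1/2$. Keeping the factor extends the bound to the open hemisphere.

Like the original, the result concerns noise-free data. A comparator with non-zero loss would add a further term to each identity in Lemma 1, and we have not treated that case.

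## References

1. Cesa-Bianchi, N., Long, P.M., Warmuth, M.K.: Worst-case quadratic loss bounds for a generalization of the Widrow-Hoff rule. In: Annual Conference on Computational Learning Theory. (1993) 429–438
2. Kivinen, J., Warmuth, M.K.: Exponentiated gradient versus gradient descent for linear predictors. Information and Computation **132** (1997) 1–63
3. Krakowski, K.A., Mahony, R.E., Williamson, R.C., Warmuth, M.K.: Online learning on spheres. Manuscript
4. Zhang, D., Balzano, L.: Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. arXiv:1506.07405 (2015)
5. Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. arXiv:1602.06053 (2016)
6. Graldi, J., Orvieto, A., Koloskova, A.: From learning rates to rotational schedules: finite-horizon theory on the sphere. arXiv:2611.29579 (2026)
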